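\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{question}{Question}[section]

\DeclareMathOperator{\Sol}{Sol}
\DeclareMathOperator{\AVVI}{AVVI}
\DeclareMathOperator{\AVI}{AVI}
\DeclareMathOperator{\LFVOP}{LFVOP}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{Homotopy types of the solution sets of monotone affine vector variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, for every number $m\geq 2$ of criteria, the homotopy types of the solution sets of monotone affine vector variational inequalities and of linear fractional vector optimization problems. The weak Pareto solution sets, and the Pareto solution sets of linear fractional problems, have exactly the homotopy types of the finite complexes in $\R^{m-1}$. They are contractible whenever they are nonempty and bounded. The same holds for the Pareto solution sets of bicriteria variational inequalities. With three criteria, however, the Pareto solution set of a skew-symmetric variational inequality can have the homotopy type of any finite complex, and every connected type occurs on a polytope. We also prove that the Pareto frontier of a continuous semistrictly quasiconvex problem on a compact convex set is contractible for any number of criteria.
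\end{abstract}

\section{Introduction}

\textit{Vector variational inequalities} originate in the work of Giannessi \cite{G80}. The \textit{monotone affine} ones (monotone AVVIs) are of special interest because they include, as Yen and Phuong \cite{YP00} observed, all linear fractional vector optimization problems (LFVOPs). Describing the topology of their solution sets is a basic problem of this theory (see \cite{Yen12,YY11}).

Most of the known results concern connectedness. If the constraint set is bounded, then both the Pareto solution set and the weak Pareto solution set are connected \cite{CA83,LY01,YP00,YY11}. In general there are finitely many connected components \cite{HYY16}, and all of them are unbounded if there are at least two \cite{Hieu18b,YY11}. For convex polynomial vector optimization problems, the weak Pareto solution set was recently shown to be connected without any boundedness assumption \cite{Hieu26}. Much less is known about finer invariants. The solution sets of an LFVOP can be path connected without being contractible \cite{HY04}. The contractibility theorems of vector optimization require convexity \cite{Luc85,Peleg72}, or at most three criteria \cite{BP01}, or a strongly quasiconvex criterion \cite{Ben01,HY05}. So they do not cover general LFVOPs, even on polytopes.

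It was expected that the number $m$ of criteria limits the topology of the solution sets. Hoa, Phuong and Yen \cite{HPY05} asked for LFVOPs, and Yen and Yao \cite[Question~2]{YY11} asked for monotone AVVIs, whether there are at most $m$ connected components. Hieu \cite{Hieu18a} answered the second question in the negative by means of bicriteria skew-symmetric problems, and noted that his examples do not settle the first. This leaves open what restriction, if any, the number of criteria does impose.

In this paper, we answer that question completely up to homotopy equivalence. For each $m\geq 2$, the homotopy types of the nonempty solution sets are \textit{exactly} those in the following table (Theorem~\ref{main}).

\begin{center}
\small
\begin{tabular}{lll}
\hline
Solution set & Bounded constraint set & Any constraint set\\
\hline
weak Pareto, monotone AVVI & a point & finite complexes in $\R^{m-1}$\\
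Pareto or weak Pareto, LFVOP & a point & finite complexes in $\R^{m-1}$\\
Pareto, monotone AVVI, $m=2$ & a point & finite sets\\
Pareto, monotone AVVI, $m\geq3$ & all connected finite complexes & all finite complexes\\
\hline
\end{tabular}
\end{center}

In the first three rows, the number of criteria controls an embedding dimension, and the classical connectedness theorems improve to contractibility. In the last row, which we find the most unexpected, connectedness is the only restriction on the homotopy type of the Pareto solution set on a polytope, although the weak Pareto solution set containing it is contractible. The second row rests on Theorem~\ref{frontier}, which shows that the Pareto frontier of a semistrictly quasiconvex problem is contractible without the additional assumptions of \cite{Ben01,BP01,HY05}. It also answers the question of \cite{HPY05} in the negative.

Section 2 fixes the notation and states the topological tools. Section 3 deals with weak Pareto solution sets and with bicriteria problems. Section 4 constructs tricriteria skew-symmetric problems with prescribed homotopy type. Section 5 treats LFVOPs. Section 6 contains the classification and some of its consequences.

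\section{Preliminaries}

For $y,z\in\R^m$, the inequalities $y\leq z$ and $y<z$ are required to hold in every coordinate. We write $e_i$ for the $i$-th unit vector, $\supp u$ for the set of indices of the nonzero coordinates of $u$, and $B_R$ for the cube $[-R,R]^n$. Put
$$\Delta_m=\Big\{\xi\in\R^m_+:\sum_{i=1}^m\xi_i=1\Big\},\qquad \ri\Delta_m=\{\xi\in\Delta_m:\xi>0\}.$$

Let $K\subset\R^n$ be a nonempty polyhedral convex set, and let $F_i(x)=M_ix+q_i$ with $M_i\in\R^{n\times n}$ and $q_i\in\R^n$ for $i=1,\dots,m$. These data define an \textit{affine vector variational inequality} $(\AVVI)$ with $m$ criteria. Write $F(x)(u)=(\langle F_1(x),u\rangle,\dots,\langle F_m(x),u\rangle)$. The \textit{Pareto solution set} and the \textit{weak Pareto solution set} are
\begin{align*}
\Sol(\AVVI)&=\{x\in K: F(x)(x-y)\notin\R^m_+\setminus\{0\}\ \ \forall y\in K\},\\
\Sol^w(\AVVI)&=\{x\in K: F(x)(x-y)\notin\inte\R^m_+\ \ \forall y\in K\}.
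\end{align*}
The problem is \textit{monotone} if $\langle F_i(y)-F_i(x),y-x\rangle\geq0$ for all $x,y\in K$ and all $i$. This is the case if it is \textit{skew-symmetric}, i.e., if $M_i^T=-M_i$ for all $i$.

For $\xi\in\Delta_m$, let $\Phi(\xi)$ be the solution set of the problem
$$(\AVI)_\xi\qquad\text{Find } x\in K\text{ such that }\Big\langle\sum_{i=1}^m\xi_iF_i(x),\,y-x\Big\rangle\geq0\quad\forall y\in K.$$
One calls $\Phi$ the \textit{basic multifunction}. The image $\Phi(Z)$ of a set $Z\subset\Delta_m$ is the union of the sets $\Phi(\xi)$ with $\xi\in Z$.

\begin{theorem}[see \cite{LKLY98,LY01}]\label{scal}
One has $\Sol(\AVVI)=\Phi(\ri\Delta_m)$ and $\Sol^w(\AVVI)=\Phi(\Delta_m)$.
\end{theorem}

\begin{remark}\label{biconvex}
The graph of $\Phi$ is closed. For each $x$, the set $\{\xi:x\in\Phi(\xi)\}$ is convex, because $(\AVI)_\xi$ depends linearly on $\xi$. If the problem is monotone, then each $\Phi(\xi)$ is convex, and if $K$ is bounded, then each $\Phi(\xi)$ is nonempty (see \cite[Chapter 2]{FP03}).
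\end{remark}

A \textit{linear fractional vector optimization problem} $(\LFVOP)$ asks to minimize $f=(f_1,\dots,f_m)$ over $K$, where
$$f_i(x)=\frac{\langle a_i,x\rangle+\alpha_i}{\langle b_i,x\rangle+\beta_i}$$
and the denominators are positive on $K$. A point $x\in K$ belongs to $\Sol(\LFVOP)$ if $y\in K$ and $f(y)\leq f(x)$ imply $f(y)=f(x)$. It belongs to $\Sol^w(\LFVOP)$ if no $y\in K$ satisfies $f(y)<f(x)$. For $F_i(x)=(\langle b_i,x\rangle+\beta_i)a_i-(\langle a_i,x\rangle+\alpha_i)b_i$, one has
$$\langle F_i(x),y-x\rangle=(\langle b_i,x\rangle+\beta_i)(\langle b_i,y\rangle+\beta_i)\big(f_i(y)-f_i(x)\big).$$
Hence $(\LFVOP)$ has the same two solution sets as a skew-symmetric AVVI with $m$ criteria on $K$ \cite{YP00}.

We turn to the topological tools. A \textit{finite complex in $\R^d$} is the union of the simplices of a finite geometric simplicial complex in $\R^d$; it may be empty. The symbol $\simeq$ denotes homotopy equivalence. A space is \textit{contractible} if it is homotopy equivalent to a point. By the Tarski--Seidenberg theorem, the graph of $\Phi$ and all the solution sets above are semi-algebraic.

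\begin{lemma}\label{sa}
Let $S\subset\R^n$ be semi-algebraic.
\begin{itemize}
\item[\rm(a)] For all large $R$, the inclusions of $S\cap B_R$ and of $S\cap\inte B_R$ into $S$ are homotopy equivalences.
\item[\rm(b)] The set $S$ is homotopy equivalent to a finite complex in $\R^n$.
\end{itemize}
\end{lemma}

\begin{proof}
By Hardt's theorem \cite[Theorem 9.3.2]{BCR98}, the function $\|\cdot\|_\infty$ on $S$ is a trivial fibration over some interval $(R_0,\infty)$. This gives (a). In (b) we may therefore suppose that $S$ is bounded. By the triangulation theorem \cite[Theorem 5.43]{BPR06}, $S$ is homeomorphic to a union of open simplices of a finite simplicial complex in $\R^n$. Such a union deformation retracts, along segments, onto the subcomplex of the barycentric subdivision spanned by the barycenters of these simplices.
\end{proof}

A semi-algebraic set is finite-dimensional and locally contractible. So it is an absolute neighborhood retract (ANR) for metric spaces \cite[Chapter V]{Hu65}, even if it is not locally compact. Consequently, the next two lemmas are special cases of classical results.

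\begin{lemma}\label{fibers}
Let $X$ be a compact semi-algebraic set and $g:X\to\R^d$ a continuous semi-algebraic map with convex fibers. For every semi-algebraic set $Y\subset g(X)$, the restriction $g:g^{-1}(Y)\to Y$ is a homotopy equivalence.
\end{lemma}

\begin{proof}
The restriction is a closed continuous surjection between separable ANRs, and its fibers are compact and contractible. Every such map is a homotopy equivalence by Haver's theorem \cite{Haver75} (see \cite{Smale57} for the locally compact case).
\end{proof}

\begin{lemma}\label{glue}
Let $X_i\subset Y_i$ $(i=1,2)$ be semi-algebraic sets such that $X_i$ is closed in $X_1\cup X_2$ and $Y_i$ is closed in $Y_1\cup Y_2$. If the inclusions $X_1\subset Y_1$, $X_2\subset Y_2$ and $X_1\cap X_2\subset Y_1\cap Y_2$ are homotopy equivalences, then so is $X_1\cup X_2\subset Y_1\cup Y_2$.
\end{lemma}

\begin{proof}
Closed inclusions of ANRs are cofibrations \cite[Chapter IV]{Hu65}. So this is the gluing theorem for homotopy equivalences \cite[7.5.7]{Brown06}.
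\end{proof}

\section{Weak Pareto solution sets and bicriteria problems}

In the proof of \cite[Theorem 3.2]{Hieu18a}, the weak Pareto solution set of a particular problem is shown to be homeomorphic to the domain of $\Phi$. Up to homotopy, such a description holds for every monotone AVVI, provided that $\Phi$ is first truncated. For $R>0$, put
$$\Phi_R(\xi)=\Phi(\xi)\cap B_R,\qquad \D_R=\{\xi\in\Delta_m:\Phi_R(\xi)\neq\emptyset\}.$$
The following lemma compares the two projections of a relation, in the spirit of Dowker \cite{Dowker52}.

\begin{lemma}\label{dual}
Suppose that $(\AVVI)$ is monotone. Let $\Sigma\subset\Delta_m$ be a convex polytope and $Z\subset\Sigma$ a semi-algebraic set with $\Phi_R(Z)\cap\Phi_R(\Sigma\setminus Z)=\emptyset$. Then $\Phi_R(Z)\simeq\D_R\cap Z$.
\end{lemma}

\begin{proof}
The set $\Gamma=\{(\xi,x):\xi\in\Sigma,\ x\in\Phi_R(\xi)\}$ is compact and semi-algebraic. By Remark \ref{biconvex}, its projections $(\xi,x)\mapsto\xi$ and $(\xi,x)\mapsto x$ both have convex fibers. By the assumption on $Z$, the sets $\D_R\cap Z$ and $\Phi_R(Z)$ have the same preimage in $\Gamma$. It remains to apply Lemma \ref{fibers} twice.
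\end{proof}

\begin{theorem}\label{weak}
If $(\AVVI)$ is monotone and has $m$ criteria, then $\Sol^w(\AVVI)\simeq\D_R$ for all large $R$. In particular, $\Sol^w(\AVVI)$ is homotopy equivalent to a finite complex in $\R^{m-1}$, and it is contractible if $K$ is bounded.
\end{theorem}

\begin{proof}
For large $R$, Theorem \ref{scal}, Lemma \ref{sa}(a), and Lemma \ref{dual} with $Z=\Sigma=\Delta_m$ give
$$\Sol^w(\AVVI)\simeq\Phi_R(\Delta_m)\simeq\D_R.$$
The set $\D_R$ is semi-algebraic and lies in an affine space of dimension $m-1$, so Lemma \ref{sa}(b) applies. If $K\subset B_R$, then $\D_R=\Delta_m$.
\end{proof}

This argument does not apply to $Z=\ri\Delta_m$, because one point may solve $(\AVI)_\xi$ both for an interior and for a boundary parameter $\xi$. For two criteria the difficulty can be overcome.

\begin{theorem}\label{two}
If $(\AVVI)$ is monotone and $m=2$, then every connected component of $\Sol(\AVVI)$ is contractible. If $K$ is bounded, then $\Sol(\AVVI)$ is contractible.
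\end{theorem}

\begin{proof}
Identify $(t,1-t)\in\Delta_2$ with $t\in[0,1]$. Choose $R$ so large that $\Sol(\AVVI)$ is homotopy equivalent to $S:=\Phi_R((0,1))$, and that $K\subset B_R$ in case $K$ is bounded. For $0<\delta<1/2$, put $S_\delta=\Phi_R((0,\delta])$. We claim that the inclusion $\Phi_R(\delta)\subset S_\delta$ is a homotopy equivalence for all small $\delta$.

\smallskip
\noindent\textsc{Case 1:} $\Phi_R(0)\cap S=\emptyset$. Lemma \ref{dual} with $\Sigma=[0,\delta]$ and $Z=(0,\delta]$ gives $S_\delta\simeq\D_R\cap(0,\delta]$. Since $\D_R$ is semi-algebraic, the last set is either empty or equal to $(0,\delta]$ when $\delta$ is small. So $S_\delta$ and the convex set $\Phi_R(\delta)$ are both empty or both contractible.

\smallskip
\noindent\textsc{Case 2:} There is a point $\bar x\in\Phi_R(0)\cap S$. By Remark \ref{biconvex}, if $\delta$ is small, then $\bar x\in\Phi_R(t)$ for all $t\in[0,\delta]$. Thus $S_\delta$ and $\Phi_R(\delta)$ are star-shaped with respect to $\bar x$. The claim follows.

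\smallskip
For each $x$, the set $\{t:x\in\Phi_R(t)\}$ is an interval. Therefore
$$S_\delta=S\cap\Phi_R([0,\delta]),\qquad \Phi_R([\delta,1))=S\cap\Phi_R([\delta,1]),$$
and the intersection of these two sets is $\Phi_R(\delta)$. Both sets are closed in $S$, since the graph of $\Phi_R$ is compact. By Lemma \ref{glue} with $X_1=Y_1=\Phi_R([\delta,1))$, $X_2=\Phi_R(\delta)$ and $Y_2=S_\delta$, we have $S\simeq\Phi_R([\delta,1))$. Repeating the argument at the endpoint $1$ and then using Lemma \ref{dual}, we obtain
$$S\simeq\Phi_R([\delta,1-\delta])\simeq\D_R\cap[\delta,1-\delta]$$
for small $\delta$. The last set is a finite union of intervals and points. It equals $[\delta,1-\delta]$ if $K$ is bounded.
\end{proof}

\section{Tricriteria skew-symmetric affine vector variational inequalities}

We now show that Theorem \ref{two} has no analogue for three criteria. The construction uses a non-closed model of the clique complex of a graph.

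Let $G$ be a graph with vertex set $V\subset\{1,\dots,s\}$. For $u\in\Delta_s$, let $k(u)$ be the largest element of $\supp u$. Define
\begin{align*}
C(G)&=\{u\in\Delta_s:\ \supp u\subset V,\text{ any two elements of }\supp u\text{ are adjacent}\},\\
L(G)&=\{u\in\Delta_s:\ \supp u\subset V,\ k(u)\text{ is adjacent to all other elements of }\supp u\}.
\end{align*}
Thus $C(G)$ is the clique complex of $G$.

\begin{lemma}\label{model}
The inclusion $C(G)\subset L(G)$ is a homotopy equivalence.
\end{lemma}

\begin{proof}
We use induction on $|V|$, the case $V=\emptyset$ being trivial. Let $k=\max V$. Let $G'$ be the subgraph induced on $V\setminus\{k\}$, and $H$ the subgraph induced on the set $V_k$ of neighbors of $k$. Then $L(G)$ is the union of its closed subsets
$$Y_1=\{u\in L(G):u_k=0\},\qquad Y_2=\{u\in L(G):\supp u\subset V_k\cup\{k\}\}.$$
Put $X_i=Y_i\cap C(G)$. We have $Y_1=L(G')$, $X_1=C(G')$, $Y_1\cap Y_2=L(H)$ and $X_1\cap X_2=C(H)$. Both $X_2$ and $Y_2$ are star-shaped with respect to $e_k$. The induction hypothesis and Lemma \ref{glue} complete the proof.
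\end{proof}

\begin{lemma}\label{path}
For every nonempty finite complex $X$, there is a graph $G$ on a set $\{1,\dots,s\}$ with $C(G)\simeq X$. If $X$ is connected, then $G$ can be chosen so that $k$ and $k+1$ are adjacent for every $k<s$.
\end{lemma}

\begin{proof}
The barycentric subdivision of $X$ is the clique complex of its $1$-skeleton $G_0$. This proves the first assertion. If $X$ is connected, take a walk $v_1,\dots,v_s$ in $G_0$ which visits every vertex. Let $G$ be the graph in which $i\neq j$ are adjacent when $v_i$ and $v_j$ are equal or adjacent in $G_0$. Consecutive indices are then adjacent. The rule $i\mapsto v_i$ defines a simplicial map $\pi:C(G)\to C(G_0)$. Choosing one index for each vertex of $G_0$ defines a simplicial map $\iota$ with $\pi\iota=\mathrm{id}$. For each clique $\sigma$ of $G$, the set $\sigma\cup\iota\pi(\sigma)$ is a clique. So $\iota\pi$ is homotopic to the identity along segments.
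\end{proof}

\begin{theorem}\label{three}
For every nonempty finite complex $X$, there exists a skew-symmetric affine vector variational inequality $(\mathrm P)$ with three criteria such that $\Sol(\mathrm P)\simeq X$. If $X$ is connected, then the constraint set can be taken to be the product of a simplex and a cube.
\end{theorem}

\begin{proof}
Take $G$ as in Lemma \ref{path}. Let $N$ be the set of the pairs $(i,j)$ of nonadjacent vertices with $i<j$, and let $d=s+|N|$. For $\xi\in\Delta_3$, put
$$r=\xi_1+\xi_2,\qquad h=\xi_1+(s+1)\xi_2.$$
Let $A_\xi$ be the $d\times s$ matrix such that the coordinates of $A_\xi u$ are
$$(h-lr)u_l\quad(1\leq l\leq s),\qquad\quad \xi_3\sum_{l>j}u_l-\big(2h-(2j-1)r\big)u_i\quad((i,j)\in N).$$
Its entries are linear in $\xi$, so $A_\xi=\xi_1A_1+\xi_2A_2+\xi_3A_3$ with integer matrices $A_1,A_2,A_3$. We define $(\mathrm P)$, in the variable $x=(u,w)\in\R^s\times\R^d$, by
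$$M_i=\begin{bmatrix}0&-A_i^T\\ A_i&0\end{bmatrix},\quad q_i=0\quad(i=1,2,3),\qquad K=\Delta_s\times W,$$
where $W=[0,1]^d$ if $X$ is connected, and $W=\R^d_+$ otherwise.

For $\xi\in\ri\Delta_3$, put $\theta=h/r$ and $U(\xi)=\{u\in\Delta_s:A_\xi u\geq0\}$. The map $\xi\mapsto(r,\theta)$ is a bijection from $\ri\Delta_3$ onto $(0,1)\times(1,s+1)$. In these coordinates, the system $A_\xi u\geq 0$ reads
\begin{align}
(\theta-l)u_l&\geq0 &&(1\leq l\leq s),\label{sys1}\\
(1-r)\sum_{l>j}u_l&\geq r(2\theta-2j+1)u_i &&((i,j)\in N).\label{sys2}
\end{align}

\noindent\textsc{Claim 1.} \textit{The union of the sets $U(\xi)$ with $\xi\in\ri\Delta_3$ is $L(G)$.}

\smallskip
Let $u\in U(\xi)$ and $k=k(u)$. From \eqref{sys1} we get $\theta\geq k$. If $(i,k)\in N$, then the left-hand side of \eqref{sys2} with $j=k$ vanishes, while $2\theta-2k+1>0$. Hence $u_i=0$. This shows that $u\in L(G)$.

Conversely, let $u\in L(G)$ and $k=k(u)$. Take $\theta=k+\frac12$. Then \eqref{sys1} holds, and the right-hand side of \eqref{sys2} equals $2r(k+1-j)u_i$. This number is nonpositive if $j>k$. It is zero if $j=k$, because then $u_i=0$. If $j<k$, it is at most $2rs$, whereas the left-hand side is at least $(1-r)u_k$ with $u_k>0$. So all the inequalities \eqref{sys2} hold when $r>0$ is small enough.

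\smallskip
\noindent\textsc{Claim 2.} \textit{If $X$ is connected, then $U(\xi)\neq\emptyset$ for every $\xi\in\ri\Delta_3$.}

\smallskip
Let $k=\lfloor\theta\rfloor\in\{1,\dots,s\}$ and $u=e_k$. Then \eqref{sys1} holds, and \eqref{sys2} needs to be checked only for $i=k$. As consecutive vertices are adjacent, $(k,j)\in N$ implies $j\geq k+2$. Hence $2\theta-2j+1<0$, and $e_k\in U(\xi)$.

\smallskip
\noindent\textsc{Claim 3.} \textit{Let $\xi\in\ri\Delta_3$. If $u\in U(\xi)$, then $(u,0)\in\Phi(\xi)$. If $(u,w)\in\Phi(\xi)$, then $u\in U(\xi)$.}

\smallskip
A point $(u,w)\in K$ solves $(\AVI)_\xi$ if and only if
\begin{equation}\label{saddle}
\langle w',A_\xi u\rangle\geq\langle w,A_\xi u'\rangle\qquad\forall(u',w')\in K.
\end{equation}
The first assertion is now clear. Suppose that \eqref{saddle} holds. If $W=\R^d_+$, then $\langle\cdot,A_\xi u\rangle$ is bounded below on $\R^d_+$, so $A_\xi u\geq0$. If $W=[0,1]^d$, then Claim 2 allows us to take $u'\in U(\xi)$. The right-hand side of \eqref{saddle} is then nonnegative, and the choices $w'=e_1,\dots,e_d$ give $A_\xi u\geq0$.

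\smallskip
By Claim 3 and the convexity of $\Phi(\xi)$, if $\xi\in\ri\Delta_3$ and $(u,w)\in\Phi(\xi)$, then $(u,tw)\in\Phi(\xi)$ for all $t\in[0,1]$. In view of Theorem \ref{scal}, the maps $(u,w)\mapsto(u,tw)$ form a deformation retraction of $\Sol(\mathrm P)$ onto its intersection with $\{w=0\}$. By Claims 1 and 3, this intersection is $L(G)\times\{0\}$. Lemma \ref{model} now gives $\Sol(\mathrm P)\simeq L(G)\simeq C(G)\simeq X$.
\end{proof}

\begin{remark}
Let $G$ be the cycle with edges $12,23,34,41$, so that $K=\Delta_4\times[0,1]^6$. Then $L(G)$ consists of the segments $[e_1,e_2]$ and $[e_2,e_3]$ together with the triangle $e_1e_3e_4$ deprived of its open side $(e_1,e_3)$. The Pareto solution set has the homotopy type of a circle. The loop closes up at $e_1$ only as $r\to0$, that is, as $\xi$ tends to the vertex $(0,0,1)$ of $\Delta_3$.
\end{remark}

\begin{remark}
The problem $(\mathrm P)$ has integer data which are computable from a triangulation of $X$. Triviality of a finitely presented group is undecidable \cite{Rabin58}. Hence no algorithm decides whether the Pareto solution set of a tricriteria skew-symmetric AVVI on a polytope is simply connected.
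\end{remark}

\section{Linear fractional vector optimization problems}

Although LFVOPs are skew-symmetric AVVIs, the behavior found in Section 4 does not occur for them.

\subsection{Contractibility of the Pareto frontier}

A function $\varphi$ on a convex set is \textit{semistrictly quasiconvex} if
$$\varphi(tx+(1-t)y)\leq\max\{\varphi(x),\varphi(y)\}\qquad\text{for all }x,y\text{ and all }t\in(0,1),$$
with strict inequality whenever $\varphi(x)\neq\varphi(y)$. A linear fractional function has this property, since it is constant or strictly monotone on each segment of $K$. The \textit{Pareto frontier} of a map $f:K\to\R^m$ is the set of the minimal elements of $f(K)$ with respect to $\leq$.

In the next theorem, $K$ need not be polyhedral and $f$ need not be semi-algebraic. The assumption on the level sets holds whenever $K$ is compact. Connectedness of the frontier in the compact case is due to Benoist \cite{Ben98}.

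\begin{theorem}\label{frontier}
Let $K\subset\R^n$ be nonempty and convex, and let $f_1,\dots,f_m$ be continuous semistrictly quasiconvex functions on $K$. Suppose that $\{x\in K:f(x)\leq z\}$ is compact for every $z\in\R^m$. Then the Pareto frontier $Y$ of $f$ is contractible.
\end{theorem}

Mapping a contractible set of dominated points continuously into the frontier is a familiar strategy for results of this kind (cf. \cite{Luc85,Peleg72}). We obtain such a map as the limit of an iteration which resembles Raiffa's sequential bargaining procedure \cite{Raiffa53}.

\begin{proof}
Put $e=(1,\dots,1)$ and
$$U=f(K)+\R^m_+,\qquad\Omega=f(K)+\inte\R^m_+.$$
For each $z$, the set $\{w\in U:w\leq z\}$ is compact, being a projection of the compact set $\{(x,w):x\in K,\ f(x)\leq w\leq z\}$.

\smallskip
\noindent\textsc{Claim 1.} \textit{If $y\in Y$, $w^j\in U$, and $\limsup_j w^j_k\leq y_k$ for every $k$, then $w^j\to y$.}

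\smallskip
The sequence is bounded above, so it lies in a compact subset of $U$. Each of its cluster points $w$ satisfies $f(x)\leq w\leq y$ for some $x\in K$. By the minimality of $y$, we have $w=y$.

\smallskip
\noindent\textsc{Claim 2.} \textit{For each $k$, the function $v_k(z)=\min\{f_k(x):x\in K,\ f(x)\leq z\}$ is continuous on $\Omega$, and}
\begin{equation}\label{inf}
v_k(z)=\inf\{f_k(x):x\in K,\ f(x)<z\}<z_k\qquad\forall z\in\Omega.
\end{equation}

Let $x'$ attain the minimum, and choose $x\in K$ with $f(x)<z$. Every point $x''$ of the open segment between $x$ and $x'$ satisfies $f_i(x'')<z_i$ for all $i$. This follows from the non-strict inequality in the definition of semistrict quasiconvexity if $f_i(x')<z_i$, and from the strict one if $f_i(x')=z_i$. Letting $x''\to x'$, we obtain \eqref{inf}. The infimum in \eqref{inf} is upper semicontinuous in $z$, because the condition $f(x)<z$ is open in $z$. On the other hand, if $z^j\to z$, then the minimizers for $v_k(z^j)$ lie in one compact level set, and each of their cluster points $x$ satisfies $f(x)\leq z$. So $v_k$ is also lower semicontinuous.

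\smallskip
For $z\in\Omega$, let $T_k(z)$ be the vector obtained from $z$ by replacing $z_k$ with $\frac12(z_k+v_k(z))$. By \eqref{inf}, there is $x\in K$ with $f(x)<z$ and $f_k(x)<\frac12(z_k+v_k(z))$. Thus $T_k$ is a continuous map from $\Omega$ to $\Omega$, and $T_k(z)\leq z$. Let $T=T_m\circ\dots\circ T_1$. The iterates $T^\nu(z)$ decrease and stay in the compact set $\{w\in U:w\leq z\}$. Hence
$$\rho(z):=\lim_{\nu\to\infty}T^\nu(z)$$
exists, belongs to $U$, and satisfies $\rho(z)\leq T^\nu(z)\leq z$ for all $\nu$.

\smallskip
\noindent\textsc{Claim 3.} \textit{The map $\rho$ sends $\Omega$ into $Y$ and is continuous.}

\smallskip
Since $\rho(z)\in U$, there are points $x\in K$ with $f(x)\leq\rho(z)$. Take any such $x$ and fix $k$. Every vector $z'$ which appears in the iteration starting at $z$ satisfies $z'\geq\rho(z)\geq f(x)$, and so $v_k(z')\leq f_k(x)$. As only $T_k$ changes the $k$-th coordinate,
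$$\big(T^{\nu+1}(z)\big)_k\leq\tfrac12\Big(\big(T^\nu(z)\big)_k+f_k(x)\Big).$$
Passing to the limit gives $\rho_k(z)\leq f_k(x)$. Thus $f(x)=\rho(z)$ for every such $x$, which means that $\rho(z)\in Y$.

Now let $z^j\to z$ in $\Omega$. For each fixed $\nu$, we have $\rho(z^j)\leq T^\nu(z^j)$ and $T^\nu(z^j)\to T^\nu(z)$. Letting $\nu\to\infty$ afterwards, we get $\limsup_j\rho_k(z^j)\leq\rho_k(z)$ for every $k$. By Claim 1, $\rho(z^j)\to\rho(z)$.

\smallskip
Define $H:Y\times[0,1]\to Y$ by $H(y,0)=y$ and $H(y,t)=\rho(y+te)$ for $t>0$. By Claim 3, $H$ is continuous where $t>0$. Since $H(y,t)\leq y+te$, Claim 1 shows that it is also continuous where $t=0$. So the identity of the nonempty set $Y$ is homotopic to a map which factors through $\Omega$. Finally, $\Omega$ is contractible. Indeed, fix $z^0\in\Omega$, move each $z\in\Omega$ along a segment to the coordinatewise maximum of $z$ and $z^0$, and then along a segment to $z^0$. Both segments lie in $\Omega$, because $\Omega+\R^m_+=\Omega$. Therefore $Y$ is contractible.
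\end{proof}

\subsection{The solution sets}

\begin{theorem}\label{lf}
If $(\LFVOP)$ has $m\geq 2$ criteria, then $\Sol(\LFVOP)$ is homotopy equivalent to a finite complex in $\R^{m-1}$. If $K$ is bounded, then $\Sol(\LFVOP)$ is contractible.
\end{theorem}

\begin{proof}
Choose $R$ so large that $S:=\Sol(\LFVOP)\cap B_R$ is homotopy equivalent to $\Sol(\LFVOP)$, and that $K\subset B_R$ in case $K$ is bounded. The map $f:K\cap B_R\to\R^m$ has convex fibers. Whether $x\in K$ is a Pareto solution depends only on $f(x)$, so $S$ is the full preimage of $f(S)$ under this map. By Lemma \ref{fibers}, $S\simeq f(S)$. If $K$ is bounded, then $f(S)$ is the whole Pareto frontier, which is contractible by Theorem \ref{frontier}.

In general, let $\pi(y)=(y_1-y_m,\dots,y_{m-1}-y_m)$. The difference $z$ of two points of $f(S)$ satisfies $\min_iz_i\leq0\leq\max_iz_i$. Hence
$$\|z\|_\infty\leq\max_iz_i-\min_iz_i\leq2\|\pi(z)\|_\infty.$$
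So $\pi$ maps $f(S)$ homeomorphically onto a semi-algebraic subset of $\R^{m-1}$, and Lemma \ref{sa}(b) applies.
\end{proof}

The restriction found in Theorems \ref{weak} and \ref{lf} is the only one. To show this, we lift a polyhedral subdivision to the graph of a convex function, as is customary in the theory of regular subdivisions.

\begin{theorem}\label{realize}
For every $m\geq2$ and every nonempty finite complex $X$ in $\R^{m-1}$, there exists a linear fractional vector optimization problem $(\mathrm Q)$ with $m$ criteria such that
$$\Sol(\mathrm Q)=\Sol^w(\mathrm Q)\simeq X.$$
\end{theorem}

\begin{proof}
Choose finitely many affine functions $\ell_j$ on $\R^{m-1}$ such that each simplex $\sigma$ of $X$ has the form $\{z:\ell_j(z)\geq0\ \forall j\in J_\sigma\}$. Let $\mathcal G$ be the set of all the functions $\ell_i+\ell_j$ and $\ell_i-\ell_j$, where $i=j$ is allowed, and put
$$\varphi(z)=\sum_{g\in\mathcal G}|g(z)|.$$
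Fix a cube $B$ containing $X$. By a \textit{cell} we mean a nonempty polytope of the form
$$\{z\in B:\varepsilon_g\,g(z)\geq0\ \ \forall g\in\mathcal G\},\qquad\varepsilon_g\in\{1,-1\}.$$
The cells cover $B$. For a convex combination $\sum_a\mu_az^a$ of points of $B$ with all $\mu_a>0$, the triangle inequality gives
\begin{equation}\label{jensen}
\varphi\Big(\sum_a\mu_az^a\Big)\leq\sum_a\mu_a\varphi(z^a).
\end{equation}
Equality holds if and only if no $g\in\mathcal G$ takes values of opposite signs at two of the points $z^a$, that is, if and only if these points lie in one cell.

\smallskip
\noindent\textsc{Claim 1.} \textit{For each cell $\tau$, the set $\tau\cap X$ is a convex polytope, possibly empty.}

\smallskip
None of the functions $\ell_j$ and $\ell_i^2-\ell_j^2$ takes both positive and negative values on $\tau$. Hence the sets $Z(z)=\{j:\ell_j(z)=0\}$ with $z\in\tau$ are totally ordered by inclusion. Let $z,z'\in\tau\cap X$ with $Z(z)\subset Z(z')$, and let $\sigma$ be a simplex of $X$ containing $z$. Take $j\in J_\sigma$. If $\ell_j(z)=0$, then $\ell_j(z')=0$. If $\ell_j(z)>0$, then $\ell_j\geq0$ on $\tau$. So $z'\in\sigma$, and the segment $[z,z']$ lies in $\tau\cap X$. Thus $\tau\cap X$ is convex. Being a finite union of polytopes, it is a polytope.

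\smallskip
Let $V$ be the set of the vertices of all the polytopes $\tau$ and $\tau\cap X$, and let $V_0=V\cap X$. Define
$$K=\Big\{x\in\R^V_+:\sum_{v\in V_0}x_v=1\Big\},\qquad c(x)=\frac{\sum_{v\in V}x_v\,v}{\sum_{v\in V}x_v},\qquad t(x)=\frac{\sum_{v\in V}x_v\,\varphi(v)}{\sum_{v\in V}x_v}.$$
Let $\lambda$ be a Lipschitz constant of $\varphi$ for the norm $\|\cdot\|_\infty$, and fix $\gamma>(m-1)\lambda$. The problem $(\mathrm Q)$ has the constraint set $K$ and the criteria
$$f_i(x)=t(x)+\gamma c_i(x)\quad(1\leq i\leq m-1),\qquad f_m(x)=t(x)-\gamma\sum_{i=1}^{m-1}c_i(x).$$
They are linear fractional, and their common denominator is at least $1$ on $K$. By \eqref{jensen}, we have $t(x)\geq\varphi(c(x))$ on $K$, with equality exactly on the set
$$S=\{x\in K:\supp x\text{ is contained in a cell}\}.$$

\noindent\textsc{Claim 2.} \textit{One has $\Sol(\mathrm Q)=\Sol^w(\mathrm Q)=S$.}

\smallskip
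Let $x\in S$ and $x'\in K$ satisfy $f(x')\leq f(x)$. Put $z=c(x')-c(x)$. Then
$$t(x')-t(x)\geq\varphi(c(x'))-\varphi(c(x))\geq-\lambda\|z\|_\infty.$$
The $m$ numbers $z_1,\dots,z_{m-1},-\sum_iz_i$ add up to zero, so one of them is at least $\|z\|_\infty/(m-1)$. For the corresponding index $i$,
$$0\geq f_i(x')-f_i(x)\geq\Big(\frac{\gamma}{m-1}-\lambda\Big)\|z\|_\infty.$$
Hence $z=0$. It follows that $t(x')\geq t(x)$, and so $f(x')=f(x)$. Thus $S\subset\Sol(\mathrm Q)$.

Now let $x\in K\setminus S$. Write $c(x)=\sum_v\mu_vv$ as a convex combination of the vertices of a cell containing $c(x)$, and regard $\mu$ as an element of $\R^V_+$. Then $\sum_v\mu_v\varphi(v)=\varphi(c(x))<t(x)$. Some positive multiple $x'$ of $x+\mu$ belongs to $K$. It satisfies $c(x')=c(x)$ and $t(x')<t(x)$, whence $f(x')<f(x)$. Thus $\Sol^w(\mathrm Q)\subset S$, and the claim is proved.

\smallskip
Shrinking the coordinates $x_v$ with $v\notin V_0$ to zero is a deformation retraction of $S$ onto the compact set $S_0=\{x\in S:\supp x\subset V_0\}$. By Claim 1 and the choice of $V$, we have $c(S_0)=X$. On the simplex $\{x\in K:\supp x\subset V_0\}$, the maps $c$ and $t$ are linear. The fiber of $c:S_0\to X$ over a point $z$ is the subset of this simplex given by $c(x)=z$ and $t(x)=\varphi(z)$, so it is convex. By Lemma \ref{fibers}, $S_0\simeq X$.
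\end{proof}

\begin{remark}
Taking $m=2$ and a finite set $X$, we see that the solution sets of a bicriteria LFVOP can have any number of connected components. So the question from \cite{HPY05} which is recalled in \cite[Remark 3.3]{Hieu18a} has a negative answer.
\end{remark}

\section{The classification of the homotopy types}

We can now state the main result of the paper.

\begin{theorem}\label{main}
Let $m\geq2$, and consider problems with $m$ criteria.
\begin{itemize}
\item[\rm(a)] In each of the following classes, the homotopy types of the nonempty members are exactly those of the nonempty finite complexes in $\R^{m-1}$:
\begin{itemize}
\item[\rm(i)] the weak Pareto solution sets of monotone AVVIs;
\item[\rm(ii)] the weak Pareto solution sets of LFVOPs;
\item[\rm(iii)] the Pareto solution sets of LFVOPs;
\item[\rm(iv)] for $m=2$, the Pareto solution sets of monotone AVVIs.
\end{itemize}
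If the constraint set is bounded, then each of these solution sets is contractible.
\item[\rm(b)] For $m\geq3$, the homotopy types of the nonempty Pareto solution sets of monotone AVVIs are exactly those of all nonempty finite complexes. The types which occur with a bounded constraint set are exactly the connected ones. Both assertions remain true for skew-symmetric AVVIs.
\end{itemize}
\end{theorem}

\begin{proof}
Recall that every LFVOP has the same solution sets as a monotone AVVI with the same $m$ and $K$. Hence Theorem \ref{realize} shows that all the types listed in (a) occur in each of the four classes. Theorems \ref{weak}, \ref{two} and \ref{lf} show that no other type occurs, and they give the contractibility.

In (b), the Pareto solution set has the homotopy type of a finite complex by Lemma \ref{sa}(b). If $K$ is bounded, then this set is connected by \cite[Theorem 4.1]{YY11} (see also \cite[Theorem 4.4]{Hieu18b}). For $m=3$, Theorem \ref{three} provides the required skew-symmetric problems. For $m>3$, it suffices to repeat one of their criteria, as in \cite[Proposition 4.2]{Hieu18a}; this does not change the Pareto solution set.
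\end{proof}

\begin{remark}
For a solution set $S$ as in Theorem \ref{main}(a), the homology groups $H_k(S)$ vanish for $k\geq m-1$. Apart from the condition $b_0\geq1$, the Betti numbers $b_0,\dots,b_{m-2}$ can be prescribed arbitrarily. Thus the number of criteria bounds the degrees in which homology occurs, but not its rank.
\end{remark}

Yen and Yao \cite{YY11} proved that all the components of a disconnected solution set are unbounded. For the classes in Theorem \ref{main}(a), this is the case $k=0$ of the following statement, where $\widetilde H_k$ denotes reduced singular homology.

\begin{corollary}\label{infinity}
Let $S$ be a nonempty solution set from one of the classes in Theorem {\rm\ref{main}(a)}. For all $k\geq0$ and $R>0$, every class in $\widetilde H_k(S)$ is represented by a cycle in $S\setminus B_R$. If $S$ is bounded, then it is contractible, whether $K$ is bounded or not.
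\end{corollary}

\begin{proof}
Choose $R'>R$ so large that the inclusion of $S_1=S\cap\inte B_{R'}$ into $S$ is a homotopy equivalence. Let $S'$ be the solution set of the same kind for the problem with $K$ replaced by $K\cap B_{R'}$. By Theorem \ref{main}(a), $S'$ is contractible. The sets $K$ and $K\cap B_{R'}$ have the same normal cone at each point of $K\cap\inte B_{R'}$. So Theorem \ref{scal} gives $S'\cap\inte B_{R'}=S_1$.

The sets $S_1$ and $S_2=S'\setminus B_R$ form an open cover of $S'$, and $S_1\cap S_2\subset S\setminus B_R$. Consider the exact Mayer--Vietoris sequence
$$H_k(S_1\cap S_2)\longrightarrow H_k(S_1)\oplus H_k(S_2)\longrightarrow H_k(S').$$
For $\alpha\in\widetilde H_k(S_1)$, the pair $(\alpha,0)$ is mapped to zero. Hence $\alpha$ comes from $H_k(S_1\cap S_2)$, which proves the first assertion. If $S$ is bounded, take $R$ with $S\subset B_R$. Then $S_1=S$ and $S_1\cap S_2=\emptyset$. Since $S'$ is connected, $S=S'$.
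\end{proof}

By Theorem \ref{three}, both assertions of the corollary fail for the Pareto solution sets of tricriteria monotone AVVIs. We end with two questions which our arguments do not answer.

\begin{question}
For a fixed $m\geq3$, which homotopy types occur for the Pareto solution sets of \textit{unconstrained} monotone AVVIs with $m$ criteria?
\end{question}

\begin{question}
Which contractible semi-algebraic sets, not necessarily compact, are \textit{homeomorphic} to the Pareto solution set of an LFVOP on a polytope?
\end{question}

\end{document}
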